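\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{Global Speed-Gradient Control of Driftless Nonholonomic Systems with Smooth Goal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convergence conditions that allow the speed gradient to vanish are obtained for the normalized Speed-Gradient algorithm. They apply to time-invariant driftless systems and to goal functions that are smooth off the goal set, and they yield both the existence of Carath\'eodory solutions and the control goal for every initial state. They are applied to smooth bracket generating systems in $\R^n$ with $m \ge 2$ pointwise independent input fields, a gain matrix of rank two being used if $m > 2$. It is proved that a continuous radially unbounded goal function can be approximated by functions meeting the conditions if and only if every component of each of its open sublevel sets meets the goal set. Moreover, each such system is globally stabilized in finite time by an arbitrarily small feedback that is built from a $C^\infty$ goal function and is smooth outside the origin and a submanifold of codimension two. Explicit control laws are given for the Brockett integrator.
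\end{abstract}

\section{Introduction}

The driftless system
\begin{equation} \label{Sys}
  \dot x = F(x) u = u_1 f_1(x) + \dots + u_m f_m(x), \quad x \in \R^n,
\end{equation}
is the usual kinematic model of a nonholonomic mechanism. Its best known instance is the Brockett integrator
\begin{equation} \label{BI}
  \dot x_1 = u_1, \quad \dot x_2 = u_2, \quad \dot x_3 = x_1 u_2 - x_2 u_1 .
\end{equation}
The system (\ref{Sys}) is controllable if it is bracket generating, that is, if the fields $f_i$ and their iterated Lie brackets span $\R^n$ at every point. Nevertheless, if the $f_i$ are independent and $m < n$, no smooth time-invariant feedback makes the origin asymptotically stable \cite{Brockett}.

Several general constructions get around this obstruction. Sample-and-hold stabilization was established in \cite{CLSS}. Stabilization in the sense of Carath\'eodory was obtained with patchy feedbacks in \cite{AB} and with semiconcave control Lyapunov functions in \cite{Rifford02}. Smooth almost globally stabilizing feedbacks were constructed in \cite{Rifford05}. In the absence of singular minimizers, Rifford and Tr\'elat \cite{RT} obtained a global stabilizer that is smooth outside a repulsive set of dimension at most $n - 1$. The global results in this list allow the feedback to jump across sets of codimension one.

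The Speed-Gradient (SG) method \cite{F79} derives the control from a goal function $Q$. For (\ref{Sys}) and a smooth $Q$, the control is directed against the speed gradient $g = F^T \nabla Q$. Dolgopolik and Fradkov \cite[Theorem~3.1]{DF} proved that the goal $Q \to 0$ is achieved for a class of nonsmooth goal functions; see also \cite{DF17}. Their theorem involves an exceptional set $C$ and two restrictive hypotheses. Solutions that avoid $C$ are \emph{assumed} to exist, and outside $C$ the norm $|g|$ must be bounded away from zero on bounded subsets of each set $\{ Q \ge \Delta \}$, $\Delta > 0$. They verified both hypotheses for (\ref{BI}) with a nonsmooth $Q$, and so obtained an arbitrarily small feedback that stabilizes all initial states off the $x_3$-axis. Nonsmoothness is unavoidable in that approach: if $Q$ were smooth and $C$ nowhere dense, then $g$ would vanish only at the origin, and $u = -g$ would contradict \cite{Brockett}.

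In this paper both hypotheses are replaced by conditions on the derivatives of $g$ at its zeros. The system is time-invariant and driftless, and $Q$ is smooth off its zero set. The nonsmooth and time-varying cases of \cite{DF} are not treated. Theorem~\ref{ThmSG} shows that the normalized SG algorithm then has a solution from \emph{every} initial state, and that \emph{every} solution achieves the goal. The new conditions can be met for every smooth bracket generating system with $m \ge 2$ pointwise independent fields, provided a gain of rank two is allowed when $m > 2$. Theorem~\ref{ThmApprox} describes exactly which continuous goal functions can be approximated by functions that meet them. Theorem~\ref{ThmFT} gives global finite-time stabilization with a $C^\infty$ goal function and arbitrarily small control. Away from the origin this feedback is discontinuous only on a submanifold of codimension two. Unlike the singular set in \cite{RT}, the submanifold need not be repulsive. However, solutions meet it only at isolated instants, and for almost all initial states they never meet it.

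Several earlier ideas are used. Normalized gradient flows were studied by Cort\'es \cite{Cortes}, and their fast passage near nondegenerate saddle points by Murray, Swenson and Kar \cite{MSK}. Those papers treat the case $F = I$. In our setting the zeros of $g$ are not isolated, and the relevant Hessian is nonsymmetric and may be singular. Generic horizontal gradient flows are studied in \cite{DK}. Higher-order conditions on smooth functions serve as controllability tests in \cite{MR, Soravia}. Making undesired equilibria unstable is a known device in nonholonomic control \cite{Urakubo}, and our inequality $Lw > 0$ is akin to Rantzer's density condition \cite{Rantzer}. We solve this inequality by the barrier argument of Hopf and Bony \cite{Bony}. The reduction to two inputs is modelled on Coron's results on generic controllability of the linearization \cite{Coron}.

Section~\ref{Prelim} collects the tools, and Section~\ref{SG} contains the convergence theorem. Goal functions for nonholonomic systems are constructed in Section~\ref{Stab}. The Brockett integrator is treated in Section~\ref{SecBI}.

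\section{Preliminaries}
\label{Prelim}

Smooth means $C^\infty$, and $\R_+ = [0, \infty)$. A \emph{trajectory} is an absolutely continuous function that satisfies (\ref{Sys}) almost everywhere with a measurable locally bounded control. Solutions of closed-loop systems are also absolutely continuous functions satisfying the equation almost everywhere.

We need two standard facts on invariant manifolds. Let $X$ be a smooth vector field with $X(z) = 0$. Let $\R^n = E^c \oplus E^h$ be the splitting into the centre and hyperbolic subspaces of $B = DX(z)$.

\begin{enumerate}
\item[(M1)] Let smooth fields $X_k$ converge to $X$ in $C^1$ near $z$, and let $r \ge 1$, $\eta > 0$. For every sufficiently small open ball $N$ centred at $z$ and all large $k$ there is a $C^{r+1}$ map $\varphi_k \colon E^c \to E^h$ with $|D\varphi_k| \le \eta$ such that $W_k = z + \operatorname{graph} \varphi_k$ contains every orbit of $X_k$ that stays in $N$ for all $t \in \R$.

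\item[(M2)] If $B$ has an eigenvalue with positive real part, then some nonconstant orbit of $X$ tends to $z$ exponentially as $t \to -\infty$. Moreover, all forward orbits that stay in a sufficiently small neighbourhood of $z$ lie in a $C^1$ submanifold of positive codimension.
\end{enumerate}
Statement (M1) is the global centre manifold theorem \cite{Vander} for the equation $\dot \xi = B \xi + \chi(\xi / \rho) (X_k(z + \xi) - B \xi)$, where $\chi$ is a cut-off function. The second term has an arbitrarily small Lipschitz constant if $\rho$ is small and then $k$ is large, and the theorem does not require it to vanish at $\xi = 0$. Statement (M2) combines the unstable and centre-stable manifold theorems \cite{Shub}.

Let $\Omega \subset \R^n$ be open, and let $J^k$ be the space of $k$-jets of maps $\Omega \to \R^l$. We call a subset of $J^k$ \emph{thin} if it is a countable union of smooth images of manifolds of dimension less than $\dim J^k - n$. A map \emph{avoids} such a set if none of its $k$-jets belongs to it. Recall that a basic Whitney neighbourhood of a map bounds finitely many derivatives of the perturbation by a positive continuous function on $\Omega$. We use the following form of the transversality theorem (cf.\ \cite{GG}).

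\begin{lemma} \label{LemThin}
The maps that avoid a given countable family of thin sets form a residual, and hence dense, subset of $C^\infty(\Omega, \R^l)$ in the Whitney topology. If $\Omega = \R^n \setminus \{0\}$, $\delta$ is a diagonal matrix with diagonal entries greater than $1$, and $c > 0$, the same holds in the Fr\'echet space of smooth maps satisfying $\varphi \circ \delta = c \varphi$.
\end{lemma}

\begin{proof}
Both spaces are Baire spaces, so it suffices to consider a compact subset $\Sigma$ of a thin set that lies over a small ball. Avoiding $\Sigma$ is an open condition. Given $\varphi$, consider the polynomials $p$ of degree at most $k$ for which $\varphi + p$ does not avoid $\Sigma$. They form a smooth image of $\Sigma$ in a space of dimension $\dim J^k - n$, hence a null set. Choose a small $p$ outside this set and add $\chi p$ to $\varphi$, where $\chi$ has small support and equals $1$ near the ball. In the second case add $\sum_{j \in \mathbb{Z}} c^{-j} (\chi p) \circ \delta^j$, whose terms have disjoint supports.
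\end{proof}

\section{Speed-Gradient Algorithm with a Vanishing Gradient}
\label{SG}

A \emph{goal function} is a continuous radially unbounded function $Q \colon \R^n \to \R_+$ whose zero set $G$, the \emph{goal set}, is nonempty. Put $\Omega = \R^n \setminus G$. In this section $Q$ and $F$ are smooth on $\Omega$, and $F$ is locally bounded on $\R^n$. Let $\Gamma(x)$ be a gain matrix that is smooth on $\Omega$ and satisfies $\xi^T \Gamma(x) \xi > 0$ for $\xi \ne 0$. Define on $\Omega$
$$
  g = F^T \nabla Q, \quad h = \Gamma g, \quad A = (Dh) F, \quad Z = \{ x \in \Omega \colon g(x) = 0 \}.
$$
Thus $\dot h = A u$ along trajectories. On $Z$ the $m \times m$ matrix $A$ is the product of $\Gamma$ and the matrix with entries $f_j f_i Q$, where vector fields act on functions as derivations. The normalized SG algorithm with gain $\gamma > 0$ is
\begin{equation} \label{Law}
  u(x) = \begin{cases}
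    - \gamma h(x) / |h(x)|, & x \in \Omega \setminus Z, \\
    \gamma v(x), & x \in Z, \\
    0, & x \in G,
  \end{cases}
\end{equation}
where, as in \cite{DF}, $v(x)$ is an arbitrary unit vector.

\begin{theorem} \label{ThmSG}
Suppose that
\begin{enumerate}
\item for every $z \in Z$ the matrix $A(z)$ has an eigenvalue with negative real part, and at most one eigenvalue, counted with algebraic multiplicity, on the imaginary axis;

\item there is an integer $r \ge 1$ such that for every trajectory with $x(0) \in Z$ and with a $C^r$ control satisfying $u(0) \ne 0$, one of the first $r$ derivatives of $g(x(t))$ at $t = 0$ is nonzero.
\end{enumerate}
Then for every $\gamma > 0$ and every choice of $v$ the closed-loop system (\ref{Sys}), (\ref{Law}) has the following properties.
\begin{enumerate}
\item[(a)] A solution exists for every $x(0) \in \R^n$, and every solution extends to $\R_+$. Every solution on $\R_+$ is bounded, and $Q(x(t))$ tends monotonically to zero. Moreover, for $0 < \Delta < R$ there is $T$, independent of $\gamma$ and $v$, such that $Q(x(0)) \le R$ implies $Q(x(t)) \le \Delta$ for $t \ge T / \gamma$.

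\item[(b)] On any compact time interval on which $x(t) \notin G$, a solution meets $Z$ only finitely many times. At all other instants of this interval the control is smooth.

\item[(c)] For $x(0)$ outside a countable union of $C^1$ submanifolds of positive codimension, the solution is unique and never meets $Z$.
\end{enumerate}
\end{theorem}

\noindent{\em Remark~1}. Both assumptions are void if $g$ has no zeros in $\Omega$. For $m = 2$, assumption~1 follows from the inequality $\tr A < 0$ on $Z$. Assumption~2 holds with $r = 1$ if $A$ is invertible on $Z$. It always implies that $F$ is injective on $Z$, so the control along a solution is measurable for any $v$.

\medskip

The proof rests on three lemmas, in which assumptions 1 and 2 are in force. A trajectory in $\Omega$ is called \emph{guided} if $u = -h(x) / |h(x)|$ for almost every $t$ such that $h(x(t)) \ne 0$. It is called \emph{descending} if, in addition, $h(x(t)) \ne 0$ almost everywhere. Along a descending trajectory in a compact set $K \subset \Omega$ we have, almost everywhere,
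\begin{equation} \label{Decr}
  \frac{d}{dt} Q(x(t)) = - \frac{g^T \Gamma g}{|h|} \le - c_K |h(x(t))| < 0 .
\end{equation}

Section~\ref{Stab} requires estimates that survive perturbation of the data. We therefore fix smooth pairs $(F_k, Q_k)$ such that $F_k \to F$ in $C^1$ and $Q_k \to Q$ in $C^2$ on compact subsets of $\Omega$. They need to be defined near a given compact set only for large $k$. We define $h_k$ and $A_k$ with the same $\Gamma$, and speak of the $k$th system. For Theorem~\ref{ThmSG} itself the constant sequence suffices.

For $z \in Z$ write $\R^m = V_- \oplus V_0 \oplus V_+$, where the summands are the spectral subspaces of $A(z)$ for the eigenvalues with negative, zero and positive real part. By assumption~1, $\dim V_0 \le 1$ and $A(z) V_0 = \{0\}$. Let $\ell$ be a linear form with kernel $V_- \oplus V_+$. In particular, $\ell = 0$ if $V_0 = \{0\}$.

\begin{lemma} \label{LemLocal}
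Every $z \in Z$ has a neighbourhood $N$ such that the following holds for all large $k$. Let $x \colon [t_1, t_2] \to N$ be a guided trajectory of the $k$th system with $h_k(x(t_1)) = h_k(x(t_2)) = 0$. If $V_0 = \{0\}$, then $u = 0$ almost everywhere. Otherwise
$$
  x(t) = y(\tau(t)), \quad u(t) = \dot \tau(t) e(\tau(t)) \ \text{ a.e.}, \quad \tau(t) = \int_{t_1}^t \ell(u(s)) \, ds,
$$
where $y$ is a trajectory of the $k$th system on an open interval, and its control $e$ is of class $C^r$ and satisfies $\ell(e) \equiv 1$.
\end{lemma}

\begin{proof}
Put $X = -Fh$ and $X_k = -F_k h_k$. In this paragraph all matrices are evaluated at $z$, so that $B = DX = -F \, Dh$ and $BF = -FA$. Let $\Pi$ be the projection onto $V_- \oplus V_+$ along $V_0$, and put
$$
  E^h = F (V_- \oplus V_+), \quad E^c = \ker (\Pi \, Dh).
$$
Since $\Pi \, Dh \, F = \Pi A$ is invertible on $V_- \oplus V_+$, we have $\R^n = E^c \oplus E^h$ and $F V_0 \subset E^c$. The space $E^h$ is invariant under $B$, and $B|_{E^h}$ is similar to $-A|_{V_- \oplus V_+}$. The space $E^c$ is invariant because $\Pi \, Dh \, B = -A \Pi \, Dh$, and $B^2 = F A \, Dh$ vanishes on it. Hence $E^c$ and $E^h$ are the centre and hyperbolic subspaces of $B$. Take $N$ and $W_k$ from (M1).

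We claim that $x([t_1, t_2]) \subset W_k$. Zeros of $h_k$ in $N$ are equilibria of $X_k$, so they lie in $W_k$. On a maximal interval where $h_k(x(t)) \ne 0$, the time change $ds = dt / |h_k(x(t))|$ turns $x$ into an orbit of $X_k$. The function $h_k \circ x$ is Lipschitz and vanishes at both ends of the interval, so $s$ runs over all of $\R$. This orbit therefore lies in $W_k$, and the claim follows.

Let $\pi^c$, $\pi^h$ be the projections onto $E^c$, $E^h$. The tangent space of $W_k$ at a point $x$ is the kernel of $\pi_x = \pi^h - D\varphi_k \pi^c$. The map $\xi \mapsto (\pi^h F(z) \xi, \ell(\xi))$ is an isomorphism of $\R^m$ onto $E^h \times \ell(\R^m)$. If $\eta$ and $N$ are small and $k$ is large, so is $\xi \mapsto (\pi_x F_k(x) \xi, \ell(\xi))$ for every $x \in W_k \cap N$. By the claim, $\pi_{x(t)} F_k(x(t)) u(t) = 0$ almost everywhere. If $\ell = 0$, this gives $u = 0$.

Otherwise let $\tilde e(x)$ be the preimage of $(0, 1)$ under the last isomorphism. Then $u = \ell(u) \tilde e(x)$, and $F_k \tilde e$ is a $C^r$ vector field on $W_k \cap N$. Let $y$ be its maximal integral curve with $y(0) = x(t_1)$, and put $e = \tilde e \circ y$. Uniqueness for the equation $\dot x = \ell(u(t)) (F_k \tilde e)(x)$ gives $x = y \circ \tau$.
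\end{proof}

\begin{lemma} \label{LemZeros}
For a guided trajectory of (\ref{Sys}) one has $u = 0$ almost everywhere on the set $I = \{ t \colon x(t) \in Z \}$. If $|u| = 1$ almost everywhere, then the trajectory is descending and $I$ is locally finite.
\end{lemma}

\begin{proof}
The assertions are local in time. It suffices to consider $t_1 < t_2$ in $I$ such that $x([t_1, t_2])$ lies in a neighbourhood given by Lemma~\ref{LemLocal}. If $V_0 = \{0\}$, then $u = 0$ on $[t_1, t_2]$, and for $|u| = 1$ no such pair exists. Let $V_0 \ne \{0\}$. By assumption~2 the zeros of $g \circ y$ are isolated, so $\tau$ takes finitely many values on $I \cap [t_1, t_2]$. Hence $\dot \tau = 0$, and so $u = 0$, almost everywhere on this set.

If $|u| = 1$, it follows that $I$ is a null set. By (\ref{Decr}) the function $Q \circ y \circ \tau$ is strictly decreasing. Thus $\tau$ is injective, and $I \cap [t_1, t_2]$ is finite.
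\end{proof}

The next lemma takes the place of a pointwise lower bound on $|g|$.

\begin{lemma} \label{LemUnif}
Let $K \subset \Omega$ be compact, and let $x_k \colon [0, 1] \to K$ be a descending trajectory of the $k$th system. Then
$$
  \liminf_{k \to \infty} \big( Q_k(x_k(0)) - Q_k(x_k(1)) \big) > 0 .
$$
\end{lemma}

\begin{proof}
Suppose that the difference tends to zero along a subsequence. The functions $p_k = h_k \circ x_k$ are uniformly Lipschitz, and $\int_0^1 |p_k| \, dt \to 0$ by (\ref{Decr}). Hence $p_k \to 0$ uniformly. After passing to a further subsequence, $x_k \to x$ uniformly and the controls $u_k = -p_k / |p_k|$ converge weakly in $L^2$ to some $u$. The limit is a trajectory of (\ref{Sys}) that lies in $Z$, so it is guided, and $u = 0$ by Lemma~\ref{LemZeros}. Consequently, for some $z \in Z$,
\begin{equation} \label{Weak}
  x_k(t) \to z \quad \text{and} \quad \int_0^t u_k(s) \, ds \to 0 \quad \text{uniformly on } [0, 1].
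\end{equation}
In particular, $\dot p_k = A_k(x_k) u_k = -A(z) p_k / |p_k| + o(1)$, uniformly in $t$.

Choose $\lambda > 0$ and inner products on $V_\pm$ such that $\pm \langle A(z) \xi, \xi \rangle \ge \lambda \| \xi \|^2$ for $\xi \in V_\pm$. Let $\alpha_\pm(t)$ be the norms of the $V_\pm$-components of $p_k(t)$, and let $\alpha_0 = |\ell(p_k)|$. Then $|p_k| \le M (\alpha_- + \alpha_0 + \alpha_+)$ for some constant $M$, and almost everywhere
$$
  \dot \alpha_- \ge \frac{\lambda \alpha_-}{|p_k|} - o(1), \quad |\dot \alpha_0| \le o(1), \quad
  \dot \alpha_+ \le - \frac{\lambda \alpha_+}{|p_k|} + o(1).
$$
Wherever $\beta = \alpha_- - (\alpha_0 + \alpha_+) / 4$ is positive, we have $|p_k| \le 5 M \alpha_-$, and hence $\dot \beta \ge \lambda / (10 M)$ for large $k$. If $\beta$ were positive somewhere on $[0, 3/4]$, then $\beta(1) \ge \lambda / (40 M)$, which is impossible for large $k$ because $p_k \to 0$. So $\alpha_- \le (\alpha_0 + \alpha_+) / 4$ on $[0, 3/4]$. The same argument in reversed time gives $\alpha_+ \le (\alpha_0 + \alpha_-) / 4$ on $[1/4, 1]$. Adding these inequalities, we get $\alpha_- + \alpha_+ \le \alpha_0$ on $J = [1/4, 3/4]$. Since $p_k \ne 0$ almost everywhere, it follows that $\ell \ne 0$ and
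\begin{equation} \label{Ell}
  |\ell(u_k)| = \alpha_0 / |p_k| \ge 1 / (2M) \quad \text{a.e. on } J.
\end{equation}

The first and last zeros of $p_k$ in $J$, if there are any, divide $J$ into at most three intervals. On an open interval without zeros, $\ell(u_k)$ is continuous, and so has constant sign by (\ref{Ell}). Between the first and last zeros Lemma~\ref{LemLocal} applies. There $\tau$ is injective by (\ref{Decr}), hence monotone, and $\ell(u_k) = \dot \tau$ again has constant sign. One of the intervals has length at least $1/6$, and the integral of $\ell(u_k)$ over it has modulus at least $1 / (12 M)$. This contradicts (\ref{Weak}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSG}]
After rescaling time we may take $\gamma = 1$. While a solution stays in $\Omega$, it is guided and $|u| = 1$. By Lemma~\ref{LemZeros} it is descending there, and (b) holds. Hence $Q(x(t))$ is nonincreasing, and a solution that reaches $G$ stays at rest.

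Local existence is clear at points of $\Omega \setminus Z$ and of $G$. Let $z \in Z$ and $X = -Fh$. The matrices $DX(z)$ and $-A(z)$ have the same nonzero eigenvalues, so (M2) applies. Let $\xi(s)$ be a nonconstant orbit of $X$ that tends to $z$ exponentially as $s \to -\infty$. Then $h(\xi(s)) \ne 0$, and $t(s) = \int_{-\infty}^s |h(\xi)|$ is finite. In the time $t$ this orbit is a solution that starts at $z$.

Solutions are bounded because $Q$ is radially unbounded, so their velocities are bounded too. A solution on a finite interval thus has a limit at the right end, and can be continued from there. Hence every maximal extension is defined on $\R_+$. Apply Lemma~\ref{LemUnif} to the constant sequence and to $K = \{ \Delta \le Q \le R \}$. It gives $c > 0$ such that $Q$ drops by at least $c$ along every descending trajectory of duration $1$ in $K$. This proves (a), with $T = 1 + R / c$.

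A solution that starts in $\Omega \setminus Z$ is unique as long as it does not meet $Z$. If it first meets $Z$ at $z$, then the time change from the proof of Lemma~\ref{LemLocal} shows that the $X$-orbit of $x(0)$ converges to $z$. Cover $Z$ by countably many of the neighbourhoods in (M2). Every point whose orbit converges to a point of $Z$, including every point of $Z$, is carried into one of the corresponding submanifolds by the flow of $X$ at some integer time. This proves (c).
\end{proof}

\noindent{\em Remark~2}. Each part of assumption~1 excludes a real obstruction. Suppose that all eigenvalues of $A(z)$ have positive real parts. Then a suitable norm of $h$ decreases at a uniform rate near $z$ wherever $h \ne 0$. Nearby solutions reach $Z$ and cannot leave it. Nor can they stay in it, because $\dot h = Au \ne 0$.

For the second part, add the equation $\dot x_4 = u_3$ to (\ref{BI}), and put $\sigma = (x_1^2 + x_2^2)^{1/2}$. Take $\Gamma = I$ and $Q = x_3 + \sigma^2 (x_3 - 1) / 2 - x_4^2$ near $(0, 0, 1, 0)$. The eigenvalues of $A$ on $Z$ are $-2$ and $x_3 - 1 \pm i$. For $x_4 = 0$ the closed loop gives, up to a smooth positive factor, $\dot \sigma = 1 - x_3$ and $\dot x_3 = -\sigma (1 + \sigma^2 / 2)$. The stable separatrix of the saddle $(0, 1)$ yields a solution on $\R_+$ along which $Q \to 1$.

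\medskip

\noindent{\em Remark~3}. The law (\ref{Law}) and assumptions 1 and 2 do not change if $Q$ is replaced by $\theta \circ Q$, where $\theta$ is smooth and unbounded, $\theta(0) = 0$ and $\theta' > 0$ on $(0, \infty)$. In this way $Q$ can be made smooth on all of $\R^n$. Indeed, take smooth unbounded functions $\theta_j$ that vanish on $[0, 1/j]$ and have positive derivative on $(1/j, \infty)$. Put $\theta = \sum_j \varepsilon_j \theta_j$, with $\varepsilon_j > 0$ so small that this series and $\sum_j \varepsilon_j \theta_j \circ Q$ converge in $C^\infty$ on compact sets.

\section{Stabilization of Nonholonomic Systems}
\label{Stab}

\subsection{Problem Formulation}

Throughout this section $m \ge 2$, and the fields $f_1, \dots, f_m$ are smooth, pointwise linearly independent and bracket generating on $\R^n$. To exclude the second obstruction of Remark~2, we use only two input directions at each point.

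Let $Q$ be a goal function that is smooth on $\Omega$. Let $P \colon \Omega \to \R^{m \times 2}$ be a smooth matrix with orthonormal columns, with $P = I$ if $m = 2$. The substitution $u = P(x) \bar u$ turns (\ref{Sys}) into a two-input system with the matrix $FP$. We call $(P, Q)$ \emph{admissible} if this system and $Q$ satisfy the assumptions of Theorem~\ref{ThmSG} with $\Gamma = I$, and
$$
  Z = \{ x \in \Omega \colon P^T F^T \nabla Q(x) = 0 \}
$$
is a smooth submanifold of codimension two or is empty. Outside $Z \cup G$ the resulting feedback is the smooth function
\begin{equation} \label{Law2}
  u = - \gamma \frac{P P^T F^T \nabla Q}{|P^T F^T \nabla Q|} .
\end{equation}
On $Z$ it equals $\gamma P v$, and on $G$ it is zero. Thus $|u| \le \gamma$, where $\gamma > 0$ is arbitrary, and conclusions (a)--(c) of Theorem~\ref{ThmSG} hold. For $m = 2$ this is the normalized SG law with a scalar gain.

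\begin{theorem} \label{ThmApprox}
For a (continuous) goal function $Q_0$ with goal set $G$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] for every $c > 0$, every connected component of $\{ Q_0 < c \}$ meets $G$;
\item[(ii)] for every $\kappa > 1$ there is an admissible pair $(P, Q)$ with $\kappa^{-2} Q_0 \le Q \le \kappa^2 Q_0$.
\end{enumerate}
\end{theorem}

Let $d(x)$ be the infimum of the times in which $x$ can be steered to the origin with $|u| \le 1$.

\begin{theorem} \label{ThmFT}
There is an admissible pair $(P, Q)$ with $G = \{0\}$ and $Q \in C^\infty(\R^n)$ such that, for every $\gamma > 0$ and every $v$, the origin is Lyapunov stable and every solution of the closed-loop system reaches it in finite time. For $x(0)$ in a bounded set this time is at most $M d(x(0)) / \gamma$, where $M$ depends on the set but not on $\gamma$ or $v$.
\end{theorem}

\subsection{Feedback Construction}

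We first choose $P$. Call a pair of vector fields \emph{locally controllable} on $\Omega$ if any two points of any connected open set $U \subset \Omega$ can be joined in $U$ by finitely many integral arcs of these fields, traversed in either direction.

\begin{lemma} \label{LemTwo}
There is a countable family of thin sets with the following property. If a smooth map $(a, b) \colon \Omega \to \R^m \times \R^m$ avoids them and $a$ does not vanish, then the pair $Fa$, $Fb$ is locally controllable on $\Omega$.
\end{lemma}

\begin{proof}
For a vector field $f$ define on $\Omega \times \R^n$ the function $p_f(x, \eta) = \eta^T f(x)$ and the field $\vec f = (f, -Df^T \eta)$. Then $\vec f p_{f'} = p_{[f, f']}$. Let $H$ be this lift of the field $Fa$, and let $H_0 = \sum_i a_i \vec f_i$. The fields $H$ and $H_0$ coincide wherever all $p_{f_i}$ vanish. Put
$$
  c_0 = (p_{f_1}, \dots, p_{f_m})^T, \quad c_f = (p_{[f_1, f]}, \dots, p_{[f_m, f]})^T,
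$$
where $f$ runs over the $f_i$ and their iterated brackets. For each of these countably many maps $c$ consider the two systems
\begin{equation} \label{Jets}
  H^k (c^T b) = 0 \quad (0 \le k \le 2n); \qquad H_0^k (c^T a) = 0 \quad (0 \le k \le 2n).
\end{equation}
They are equations for $\eta$ and the $2n$-jet of $(a, b)$ at $x$.

In the first system, the $k$th expression is $c^T D^k b [Fa, \dots, Fa]$ plus terms that contain no derivatives of $b$ of order $k$ or higher. In the second, it is $c^T D^k a [Fa, \dots, Fa]$ plus terms that contain no derivatives of $a$ of order $k$ or higher. By this triangular structure, on the open set where $c \ne 0$ and $Fa \ne 0$ each system defines a submanifold of codimension $2n + 1$ in $J^{2n} \times \R^n$. Its projection to $J^{2n}$ is thin.

Let $(a, b)$ avoid all these projections. By the orbit theorem \cite{Sussmann}, the points that can be joined in $U$ to a given point $x$ form an immersed submanifold. Both fields are tangent to it, and their flows preserve it. Suppose that its dimension is less than $n$. Take $\eta \ne 0$ normal to it at $x$, and follow the integral curve of $H$ through $(x, \eta)$ for a short time. The covector remains normal to the orbit, so $c_0^T b = p_{Fb} \equiv 0$ on this curve.

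The first system in (\ref{Jets}) then holds with $c = c_0$ at every point of the curve, which forces $c_0 \equiv 0$. Hence the curve is also an integral curve of $H_0$. If $p_f \equiv 0$ on it, then $c_f^T a = H_0 p_f \equiv 0$, and the second system forces $c_f \equiv 0$. By induction $\eta$ is orthogonal to all iterated brackets at $x$, a contradiction. Thus all orbits are open, and the connected set $U$ is a single orbit.
\end{proof}

By Lemmas \ref{LemThin} and \ref{LemTwo} we can choose $a$ and $b$ within distance $1/2$ of the first two coordinate vectors $e_1, e_2 \in \R^m$ so that the pair $Fa$, $Fb$ is locally controllable. If $m = 2$, we take $a = e_1$, $b = e_2$ and use the Chow--Rashevskii theorem. Let $P$ be the Gram--Schmidt orthonormalization of $(a, b)$. Denote the columns of $FP$ by $Y_1, Y_2$, and put
$$
  L = Y_1^2 + Y_2^2 .
$$
We look for $Q$ in the form $\Theta(w)$, where $\Theta' < 0$. Then $Z = \{ Y_1 w = Y_2 w = 0 \}$, and $\tr A = \Theta'(w) L w$ on $Z$. So assumption~1 holds if $Lw > 0$. Assumption~2 holds for $Q$ if and only if it holds with $w$ in place of $Q$, and this is a generic property.

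\begin{lemma} \label{LemContact}
There is a thin set such that every smooth function $w \colon \Omega \to \R$ avoiding it satisfies assumption~2 for the system $\dot x = \bar u_1 Y_1 + \bar u_2 Y_2$, with $r = n - 1$.
\end{lemma}

\begin{proof}
Suppose that $(Y_1 w, Y_2 w)(x(t)) = o(t^r)$ for a $C^r$ control with, say, $\bar u_1(0) \ne 0$. After a change of time, $\bar u_1 \equiv 1$. Replacing $\bar u_2$ by its Taylor polynomial of degree $r - 1$ does not alter the $r$-jet of $x(t)$. We obtain $2(r + 1)$ equations that are linear in the $(r+1)$-jet of $w$ at $x(0)$, and depend smoothly on $x(0)$ and on the $r$ coefficients of the polynomial.

These equations are independent. To see this, choose coordinates in which $x(t) = (t, 0, \dots, 0)$ and $Y_2 = \partial_2$ along this curve. Along the curve the functions $\partial_1 w = Y_1 w + \bar u_2 Y_2 w$ and $\partial_2 w = Y_2 w$ can be prescribed arbitrarily. The equations therefore define a submanifold of $J^{r+1} \times \R^r$ of dimension $\dim J^{r+1} - r - 2 = \dim J^{r+1} - n - 1$. Its projection to $J^{r+1}$ is thin. The case $\bar u_2(0) \ne 0$ is symmetric.
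\end{proof}

We now solve the inequality $Lw > 0$, starting with compactly supported functions.

\begin{lemma} \label{LemSub}
Let $U_0 \subset U \subset \Omega$ be open sets such that $U_0$ meets every component of $U$, and let $K \subset U \setminus U_0$ be compact. There is a nonnegative $w \in C_c^\infty(U)$ such that $Lw \ge 0$ on $U \setminus U_0$, and $w > 0$, $Lw > 0$ on $K$.
\end{lemma}

\begin{proof}
Let $\mathcal{W}$ be the convex cone of nonnegative $w \in C_c^\infty(U)$ with $Lw \ge 0$ on $U \setminus U_0$. Let $O$ be the union of $U_0$ and all the open sets $\{ w > 0, \, Lw > 0 \}$, $w \in \mathcal{W}$. Taking finite sums shows that the conclusion holds for compact subsets of $O \setminus U_0$. It remains to prove that the relatively closed set $E = U \setminus O$ is empty.

Let $\phi(x) = \rho^2 - |x - x_*|^2$. Suppose that the ball $\{ \phi \ge 0 \}$ lies in $U$ and meets $E$ only at a boundary point $y$. We claim that $Y_1 \phi(y) = Y_2 \phi(y) = 0$. Otherwise $(Y_1 \phi)^2 + (Y_2 \phi)^2$ is bounded away from zero on an open neighbourhood $N$ of $y$. Choose $s > 0$ so small that the ball $D = \{ \phi \ge -s \}$ lies in $U$ and $D \cap E \subset N$. Put $\psi = \phi + s$, and let $\zeta = e^{-\lambda / \psi}$ in the interior of $D$ and $\zeta = 0$ elsewhere. In the interior of $D$,
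$$
  L \zeta = \frac{\lambda \zeta}{\psi^2} \Big( \frac{\lambda - 2 \psi}{\psi^2} \big( (Y_1 \phi)^2 + (Y_2 \phi)^2 \big) + L \phi \Big).
$$
For large $\lambda$ this is positive at all interior points of $D$ that lie in $N$. The set $D \setminus (N \cup U_0)$ is a compact subset of $O \setminus U_0$, so some $w \in \mathcal{W}$ satisfies $Lw \ge |L \zeta|$ on it. Then $\zeta + w \in \mathcal{W}$, and this function shows that $y \in O$. The contradiction proves the claim.

Thus $Fa$ and $Fb$ are orthogonal to the normal of every ball that touches $E$ from outside. By Bony's theorem \cite[Th\'eor\`eme~2.1]{Bony}, an integral curve in $U$ of a locally Lipschitz field with this property is contained in $E$ as soon as it meets $E$. By local controllability, $E$ is a union of components of $U$. Every component meets $U_0$, so $E$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmApprox}]
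Assume (ii), and let $Q_0(x) < c$. Choose $\kappa$ with $\kappa^4 Q_0(x) < c$. By Theorem~\ref{ThmSG}, a solution that starts at $x$ stays in $\{ Q_0 < c \}$ and has a limit point in $G$. This point belongs to the component of $x$, which proves (i).

Assume (i). For $j \in \mathbb{Z}$ put $S_j = \{ \kappa^{j-1} \le Q_0 \le \kappa^j \}$, and apply Lemma~\ref{LemSub} with
$$
  K = S_j, \quad U = \{ \kappa^{j-2} < Q_0 < \kappa^{j+1} \}, \quad U_0 = U \cap \{ Q_0 < \kappa^{j-1} \}.
$$
Its hypothesis holds, because a point of $U$ can be joined to $G$ by a path in $\{ Q_0 < \kappa^{j+1} \}$, and this path meets $U_0$ before it leaves $U$. After scaling we obtain \emph{shell functions} $w_j \ge 0$, compactly supported in $\{ \kappa^{j-2} < Q_0 < \kappa^{j+1} \}$, such that
$$
  L w_j \ge 0 \ \text{ where } Q_0 \ge \kappa^{j-1}, \qquad w_j \ge 1 \ \text{ and } \ L w_j > 0 \ \text{ on } S_j .
$$
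For any constants $c_j > 0$ the sum $w = \sum_j c_j w_j$ is locally finite in $\Omega$. Only $w_{j-1}$, $w_j$ and $w_{j+1}$ contribute on $S_j$, and there
\begin{equation} \label{Shell}
  L w \ge c_j L w_j - c_{j+1} |L w_{j+1}| .
\end{equation}
Put $c_0 = 1$. Choose each ratio $c_{j+1} / c_j$ so small that the right-hand side of (\ref{Shell}) is positive on $S_j$, and that $c_{j+1} \max w_{j+1} \le c_j / 3$. Then $c_{j+1} \le c_j / 3$, and
\begin{equation} \label{Open}
  L w > 0 \ \text{ in } \Omega, \qquad c_{j+1} < w < c_{j-2} \ \text{ on } S_j .
\end{equation}

The conditions (\ref{Open}) are open in the Whitney topology. By Lemmas \ref{LemThin} and \ref{LemContact}, assumption~2 holds for a residual set of functions. By Thom's transversality theorem \cite{GG}, so does the property that zero is a regular value of $(Y_1 w, Y_2 w)$. We may therefore assume that $w$ has both properties and satisfies (\ref{Open}).

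Let $\Theta$ be a decreasing diffeomorphism of $(0, \infty)$ with $\Theta(c_j) = \kappa^j$. Put $Q = \Theta(w)$ in $\Omega$ and $Q = 0$ on $G$. By (\ref{Open}), $\kappa^{-2} Q_0 \le Q \le \kappa^2 Q_0$. In particular $Q$ is a goal function, and $(P, Q)$ is admissible.
\end{proof}

\subsection{Finite-Time Convergence of the Designed Control Law}

To bound the settling time, we make the construction asymptotically self-similar at the origin. We use the nilpotent approximation in the following form \cite{Bellaiche}. There are local coordinates centred at the origin, called privileged, and positive integer weights $\omega_i$. If $\delta_\lambda$ is the diagonal matrix with entries $\lambda^{\omega_i}$, then
$$
  \lambda \delta_\lambda^{-1} F(\delta_\lambda x) \to \hat F(x) \quad \text{as } \lambda \to 0
$$
in $C^\infty$ on compact subsets of $\R^n$. The columns of $\hat F$ are bracket generating, and $\lambda \delta_\lambda^{-1} \hat F(\delta_\lambda x) = \hat F(x)$. The function $d$ is continuous, positive off the origin, and comparable near the origin to $\| x \| = \sum_i |x_i|^{1 / \omega_i}$. Since $\hat F(0) = F(0)$, the columns of $\hat F$ are independent near the origin, and hence everywhere by homogeneity. We write $\delta = \delta_2$.

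\begin{proof}[Proof of Theorem~\ref{ThmFT}]
Here $\Omega = \R^n \setminus \{0\}$.

\emph{Step 1: the homogeneous system.} By Lemma~\ref{LemTwo} and the second part of Lemma~\ref{LemThin}, there are $\delta$-invariant maps $\hat a$, $\hat b$ within distance $1/4$ of $e_1$, $e_2$ such that the pair $\hat F \hat a$, $\hat F \hat b$ is locally controllable on $\Omega$. If $m = 2$, we take the constants $e_1$, $e_2$ here and in Step~2. Define $\hat P$ and $\hat L$ accordingly.

Let $w_0$ be the shell function with index $0$ for this system, for $Q_0 = \| \cdot \|$ and $\kappa = 2$. We have $\hat L (\varphi \circ \delta) = 4 (\hat L \varphi) \circ \delta$ for every smooth $\varphi$. Hence $w_0 \circ \delta^{-j}$ is a shell function with index $j$. The function
$$
  \hat w = \sum_{j \in \mathbb{Z}} 2^{-\nu j} w_0 \circ \delta^{-j}
$$
is positive and satisfies $\hat w \circ \delta = 2^{-\nu} \hat w$. For large $\nu$, (\ref{Shell}) gives $\hat L \hat w > 0$ on $\{ 1/2 \le \| x \| \le 1 \}$, and hence on $\Omega$. By Lemmas \ref{LemThin} and \ref{LemContact} we can perturb $\hat w$, keeping these three properties, so that assumption~2 holds. Then $\hat F \hat P$ and $\hat Q = \hat w^{-1/\nu}$ satisfy the assumptions of Theorem~\ref{ThmSG}, and $\hat Q \circ \delta = 2 \hat Q$.

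\emph{Step 2: the choice of $P$.} With a cut-off function, join $(\hat a, \hat b)$ near the origin to $(e_1, e_2)$ outside the coordinate neighbourhood. Perturb the result by less than $1/4$ to obtain a pair $Fa$, $Fb$ that is locally controllable on $\Omega$. In the Whitney topology we can require that the perturbation and its first two derivatives tend to zero at the origin. For the corresponding $P$,
$$
  F_k(x) := 2^{-k} \delta^k (FP)(\delta^{-k} x) \to (\hat F \hat P)(x)
$$
in $C^1$ on compact subsets of $\Omega$. Let $L_k$ be the sum of the squares of the columns of $F_k$. Then $(L \hat w) \circ \delta^{-k} = 2^{(2 + \nu) k} L_k \hat w$. For large $k$ this is positive on $\{ 1/2 \le \| x \| \le 1 \}$. Hence $L \hat w > 0$ on a punctured neighbourhood of the origin, which contains $\{ \hat w \ge s_0 \}$ for some $s_0 > 0$.

\emph{Step 3: the choice of $Q$.} Let $\theta$ be a smooth convex function with $\theta = 0$ on $(-\infty, s_0]$, $\theta' > 0$ on $(s_0, \infty)$, and $\theta(s) = s - s_1$ for large $s$. Extend $w_* = \theta(\hat w)$ by zero to $\Omega$. Both $w_*$ and $L w_*$ are nonnegative. Both are positive on some punctured ball $\{ 0 < |x| \le 2^{j_0 - 1} \}$, taken in the original coordinates.

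Take the shell functions $w_j$ for $L$, $Q_0 = |x|$ and $\kappa = 2$, and put $w = w_* + \sum_{j \ge j_0} c_j w_j$. Choose the constants $c_j > 0$ successively small as in (\ref{Shell}), the negative part of $c_{j_0} L w_{j_0}$ being absorbed by $L w_*$. Then $w > 0$ and $Lw > 0$ on $\Omega$, and $w \to 0$ at infinity. Near the origin $w = \hat w - s_1$.

Perturb $w$ as in the proof of Theorem~\ref{ThmApprox}, keeping the two inequalities and the limit at infinity. Again let the perturbation and its first two derivatives tend to zero at the origin. Let $\Theta$ be a decreasing diffeomorphism of $(0, \infty)$ with $\Theta(s) = (s + s_1)^{-1/\nu}$ for large $s$. Put $Q = \Theta(w)$ and $Q(0) = 0$. The pair $(P, Q)$ is admissible, $Q / \hat Q \to 1$ at the origin, and
$$
  Q_k := 2^k Q \circ \delta^{-k} \to \hat Q
$$
in $C^2$ on compact subsets of $\Omega$.

\emph{Step 4: the settling time.} Let $\gamma = 1$ and $K = \{ 1/2 \le \hat Q \le 4 \}$. Apply Lemma~\ref{LemUnif} to $(\hat F \hat P, \hat Q)$ and to subsequences of $(F_k, Q_k)$. It gives $c > 0$ and $k_0$ such that, for $k \ge k_0$, the function $Q_k$ drops by at least $c$ along every descending trajectory of the $k$th system of duration $1$ in $K$. Increasing $k_0$, we may assume that $\delta^k$ maps $R_k = \{ 2^{-k} \le Q \le 2^{1-k} \}$ into $K$ for $k \ge k_0$.

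While a solution $x(t)$ of the closed-loop system stays in $R_k$, the curve $\delta^k x(2^{-k} t)$ is a descending trajectory of the $k$th system in $K$, and $1 \le Q_k \le 2$ on it. So the solution spends time at most $2^{-k} (1 + 1/c)$ in $R_k$. Summing over $k$, we find that a solution with $Q(x(0)) \le 2^{1 - k_0}$ reaches the origin in time at most $2 (1 + 1/c) Q(x(0))$.

Together with Theorem~\ref{ThmSG}(a), this bounds the settling time on a bounded set by a constant multiple of $Q(x(0))$. On such a set $Q$ is comparable to $d$. Rescaling time gives the bound for any $\gamma$. The origin is Lyapunov stable because $Q(x(t))$ is nonincreasing. Finally, Remark~3 makes $Q$ smooth at the origin without changing the feedback.
\end{proof}

\section{Global Control of the Brockett Integrator}
\label{SecBI}

For the system (\ref{BI}) suitable goal functions can be written down. With $s = \sigma^2 = x_1^2 + x_2^2$, put
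$$
  Q^{(1)} = (s - x_3^2)^2 + x_3^2, \qquad Q^{(2)} = 2 \sqrt{s^2 + x_3^2} - s .
$$
The first is a polynomial counterpart of the function $(\sigma - |x_3|)^2 + x_3^2$ used in \cite{DF}.

\begin{proposition}
For $Q = Q^{(1)}$ or $Q = Q^{(2)}$ and $\Gamma = I$, the law (\ref{Law}) is smooth off the $x_3$-axis and makes the origin of (\ref{BI}) globally asymptotically stable for every $\gamma > 0$. Along every solution the control is smooth at all $t > 0$ such that $x(t) \ne 0$. For $Q = Q^{(2)}$ the origin is reached in time at most $M \sqrt{Q(x(0))} / \gamma$, where $M$ is an absolute constant.
\end{proposition}

\begin{proof}
Write $Q = q(s, x_3)$, and denote the partial derivatives of $q$ by $q_s$ and $q_3$. Then
$$
  g = 2 q_s (x_1, x_2)^T + q_3 (-x_2, x_1)^T, \quad |g|^2 = s (4 q_s^2 + q_3^2).
$$
For $Q^{(1)}$ we have $q_s = 2 (s - x_3^2)$ and $q_3 = 2 x_3 (1 - q_s)$. For $Q^{(2)}$ we have $q_s = 2 s / \rho - 1$ and $q_3 = 2 x_3 / \rho$, where $\rho = \sqrt{s^2 + x_3^2}$. In both cases $q_s$ and $q_3$ have no common zero for $x \ne 0$. So $Z$ is the $x_3$-axis without the origin, and $q_s < 0$ on $Z$. The eigenvalues of $A$ on $Z$ are $2 q_s \pm i q_3$. Hence Theorem~\ref{ThmSG} applies with $r = 1$.

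Off the axis $\dot \sigma = -2 \gamma q_s (4 q_s^2 + q_3^2)^{-1/2}$, which is positive near every point of $Z$. Together with Theorem~\ref{ThmSG}(b), this shows that no solution belongs to $Z$ at a positive time.

For $Q^{(2)}$, the scaling $(t, x) \mapsto (\lambda t, \lambda x_1, \lambda x_2, \lambda^2 x_3)$ multiplies $Q$ by $\lambda^2$ and preserves the closed loop, up to the choice of $v$. Let $T$ correspond to $R = 1$ and $\Delta = 1/4$ in Theorem~\ref{ThmSG}(a). Then $\sqrt{Q}$ is halved in time at most $T \sqrt{Q} / \gamma$, and we may take $M = 2T$.
\end{proof}

\section{Conclusion}

For time-invariant driftless systems and goal functions that are smooth off the goal set, the normalized Speed-Gradient algorithm does not need a lower bound on the speed gradient. A spectral condition and a finite order of vanishing at its zeros give existence of solutions and convergence from every initial state. For bracket generating systems with $m \ge 2$ independent fields these conditions can always be met, with a gain of rank two if $m > 2$. The result is a global finite-time stabilizer of arbitrarily small amplitude whose discontinuities, apart from the origin, lie on a submanifold of codimension two.

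We have not determined whether a positive definite gain can always be used when $m > 2$; the example in Remark~2 shows the difficulty. Systems with drift are also left for future work.

\begin{thebibliography}{99}

\bibitem{AB} F.~Ancona and A.~Bressan. Patchy vector fields and asymptotic stabilization. {\em ESAIM Control Optim. Calc. Var.}, 4:445--471, 1999.

\bibitem{Bellaiche} A.~Bella\"iche. The tangent space in sub-Riemannian geometry. In {\em Sub-Riemannian Geometry}, pages 1--78. Birkh\"auser, Basel, 1996.

\bibitem{Bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. {\em Ann. Inst. Fourier}, 19:277--304, 1969.

\bibitem{Brockett} R.~W. Brockett. Asymptotic stability and feedback stabilization. In {\em Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, Boston, 1983.

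\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. {\em IEEE Trans. Automat. Control}, 42:1394--1407, 1997.

\bibitem{Coron} J.-M. Coron. Linearized control systems and applications to smooth stabilization. {\em SIAM J. Control Optim.}, 32:358--386, 1994.

\bibitem{Cortes} J.~Cort\'es. Finite-time convergent gradient flows with applications to network consensus. {\em Automatica}, 42:1993--2000, 2006.

\bibitem{DK} S.~T. Dinh and K.~Kurdyka. Horizontal gradient of polynomial functions for the standard Engel structure on $\R^4$. arXiv:1401.5399.

\bibitem{DF} M.~V. Dolgopolik and A.~L. Fradkov. Speed-Gradient control of the Brockett integrator. arXiv:1810.01368.

\bibitem{DF17} M.~V. Dolgopolik and A.~L. Fradkov. Nonsmooth and discontinuous speed-gradient algorithms. {\em Nonlinear Anal. Hybrid Syst.}, 25:99--113, 2017.

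\bibitem{F79} A.~L. Fradkov. Speed-gradient scheme and its application in adaptive control problems. {\em Automation and Remote Control}, 40:1333--1342, 1979.

\bibitem{GG} M.~Golubitsky and V.~Guillemin. {\em Stable Mappings and Their Singularities}. Springer, New York, 1973.

\bibitem{MR} M.~Motta and F.~Rampazzo. Lyapunov-like functions involving Lie brackets. arXiv:1608.02712.

\bibitem{MSK} R.~Murray, B.~Swenson, and S.~Kar. Revisiting normalized gradient descent: fast evasion of saddle points. arXiv:1711.05224.

\bibitem{Rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. {\em Systems Control Lett.}, 42:161--168, 2001.

\bibitem{Rifford02} L.~Rifford. Semiconcave control-Lyapunov functions and stabilizing feedbacks. {\em SIAM J. Control Optim.}, 41:659--681, 2002.

\bibitem{Rifford05} L.~Rifford. Stratified semiconcave control-Lyapunov functions and the stabilization problem. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 22:343--384, 2005.

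\bibitem{RT} L.~Rifford and E.~Tr\'elat. On the stabilization problem for nonholonomic distributions. {\em J. Eur. Math. Soc.}, 11:223--255, 2009.

\bibitem{Shub} M.~Shub. {\em Global Stability of Dynamical Systems}. Springer, New York, 1987.

\bibitem{Soravia} P.~Soravia. A degenerate elliptic equation for second order controllability of nonlinear systems. arXiv:1911.11628.

\bibitem{Sussmann} H.~J. Sussmann. Orbits of families of vector fields and integrability of distributions. {\em Trans. Amer. Math. Soc.}, 180:171--188, 1973.

\bibitem{Urakubo} T.~Urakubo. Feedback stabilization of a nonholonomic system with potential fields: application to a two-wheeled mobile robot among obstacles. {\em Nonlinear Dynam.}, 81:1475--1487, 2015.

\bibitem{Vander} A.~Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. {\em Dynamics Reported}, 2:89--169, 1989.

\end{thebibliography}

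\end{document}
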